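# On the Realization of Dynamical Systems by a Fixed Population Process with Time-Varying Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamical system can be obtained as the mean-field limit of a population process whose rate functions are designed for it. We study what is possible when the process is fixed in advance, with polynomial rate functions, and only its rate constants vary in time. These constants may be arbitrarily large and may depend on the population size $n$, but not on the state. The whole state must follow the target flow throughout a finite horizon, from every initial state in a convex set with nonempty interior. We prove that the error is at least of order $n^{-1/(h+2)}$, where $h$ is the number of rounds of Lie bracketing needed to obtain the target from the drifts of the transitions. This order is attained when those drifts can be reversed. For two-class viral propagation with contacts among at most three individuals, a polynomial target of degree $D\ge3$ that preserves $[0,1]$ has optimal error of order $n^{-1/(2+\lceil\log_2(D-2)\rceil)}$. Nonpolynomial Lipschitz targets that preserve $[0,1]$ are also realizable, but at no polynomial rate.

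## 1. Introduction

The passage from a population of interacting particles to an ordinary differential equation (ODE) is a basic tool in epidemiology, ecology and chemical kinetics. For density-dependent Markov processes it was justified by Kurtz [10], [6, Chapter 11], and the fluctuations about the limit have order $n^{-1/2}$ in the population size $n$.

Lu, Squillante and Wu [14] extended the mean-field limit to time-varying rates and treated these rates as controls. They also gave a converse [14, Section 3.3]: from a dynamical system with a bounded invariant set, one can build a population process having that system as its limit. Their construction, which they illustrate on the Lorenz equations, copies the target vector field into the transition intensities. Each target therefore needs its own laws of interaction.

We ask how far this converse can be strengthened. Suppose the laws of interaction are fixed, and only parameters such as the infection and cure rates can be scheduled in time. Can a single process reproduce every dynamical system, and how large must its population be? Approximation is understood uniformly in time, as in the limit theorems of [14]. Since a dynamical system is a flow, one schedule must serve all the initial states under consideration.

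We first treat general processes with polynomial rates. Start from the linear span of the drifts of the transitions, and in each round adjoin the Lie brackets of all pairs of fields obtained so far. If the target first appears after $h$ rounds, we show that every schedule has error at least $c\,n^{-1/(h+2)}$. When the drifts can be reversed, we construct schedules that attain this order. The exponent balances two bounds: accuracy $\epsilon$ requires a total rate of order at least $\epsilon^{-h}$, while demographic noise permits a total rate of order at most $n\epsilon^2$.

We then compute the exponent for specific systems. A fixed two-class process with three-body contacts realizes every Lipschitz system preserving the unit interval. In higher dimensions, quadratic rates suffice for trajectories in the interior of the state space. In both cases $h$ grows logarithmically with the degree of a polynomial target, and nonpolynomial targets admit no polynomial rate. For the Lorenz system, affine rates together with one logistic birth–death pair give exactly the order $n^{-1/4}$.

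The closest earlier work is deterministic. Following bracket directions by oscillatory controls is classical; see Liu [13]. Agrachev and Sarychev [2] and Cuchiero, Larsson and Teichmann [4] prove approximation and interpolation theorems for a few vector fields acting on many initial states at once. Jean [8] and Gauthier and Zakalyukin [7] estimate the cost of following one curve within a sub-Riemannian tube, where the exponent is set by the *length* of the required brackets. Our exponent is set by their *nesting depth*, which can be exponentially smaller.

Our schedules use nested group commutators as in the Solovay–Kitaev construction [5], and a similar round-by-round enlargement of the available directions appears in [1]. Our lower bound uses product coordinates of Wei–Norman type [15]. Known limits on noise suppression in reaction networks [12, 3] concern stationary fluctuations, and [16] gives sufficient population sizes for a different notion of universality. We know of no earlier sharp bound on the population needed to realize a flow.

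Section 2 contains the model and the general bounds. Section 3 applies them to specific dynamical systems, and Section 4 concludes. The deterministic lemmas are proved in Appendix A, and the standard facts we use are collected in Appendix B.

## 2. Density-Dependent Stochastic Population Processes

After defining the problem, we prove a mean-field estimate that remains valid for polynomially large rates. The lower bound and the matching construction both rest on it.

### 2.1. Mathematical Model

Let $\Omega\subset\mathbb R^d$ be compact and let $\Omega_n=\Omega\cap n^{-1}\mathbb Z^d$. Fix jumps $\ell_1,\dots,\ell_m\in\mathbb Z^d\setminus\{0\}$ and nonzero polynomials $\beta_1,\dots,\beta_m$ that are nonnegative on $\Omega$. A *schedule* is an integrable function $u:[0,1]\to[0,\infty)^m$. Its *activity* up to time $t$ is
$$A(t)=\int_0^t|u(s)|\,ds,\qquad |u|=\sum_j u_j .$$

The Markov process $Z_n$ on $\Omega_n$ jumps from $x$ to $x+\ell_j/n$ with intensity $n\,u_j(t)\beta_j(x)$. Jumps that would leave $\Omega$ are suppressed. Put
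$$X_j=\beta_j\ell_j,\qquad F_t=\sum_j u_j(t)X_j ,$$
and let $\Phi_{s,t}$ be the flow of the mean-field equation $\dot x=F_t(x)$ from time $s$ to time $t$.

A *target* is a continuous field $G(t,x)$ that is locally Lipschitz in $x$, uniformly in $t$. Its flow from time $0$ is $\varphi_t$. Fix a compact convex set $K\subset\Omega$ with nonempty interior, and put $K_n=K\cap\Omega_n$. We assume throughout:

* The trajectories $\varphi_t(x)$, for $x\in K$ and $t\in[0,1]$, exist and lie in $\Omega$.
* For some $r_0>0$ and all large $n$, no jump with $\beta_j(y)>0$ is suppressed at a state $y$ within distance $r_0$ of these trajectories.

The second condition holds if the trajectories stay in the interior of $\Omega$. It also holds if no jump of positive intensity leaves $\Omega$, as is assumed in [14]. Other finite horizons reduce to $[0,1]$ by rescaling time.

We use two measures of error,
$$e_n(u)=\max_{x\in K_n}\sup_{t\le1}\mathbb E_x|Z_n(t)-\varphi_t(x)|,\qquad 
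\bar e_n(u)=\max_{x\in K_n}\Big(\mathbb E_x\sup_{t\le1}|Z_n(t)-\varphi_t(x)|^2\Big)^{1/2},$$
so that $e_n(u)\le\bar e_n(u)$. Lower bounds are proved for $e_n$ and upper bounds for $\bar e_n$. Let $e_n^*=\inf_u e_n(u)$, with no restriction on activity.

With $[X,Y]=(\nabla Y)X-(\nabla X)Y$, define finite-dimensional real vector spaces of polynomial fields by
$$V_{-1}=\{0\},\qquad V_0=\operatorname{span}\{X_1,\dots,X_m\},\qquad V_{h+1}=V_h+\operatorname{span}[V_h,V_h]\quad(h\ge0).$$
The *depth* $h(G)$ is the least $h$ such that, for every $t$, the field $G(t,\cdot)$ agrees on $\varphi_t(K)$ with an element of $V_h$. It is infinite if there is no such $h$. The value $-1$ means that no point of $K$ moves.

Because rates are nonnegative, we also need the largest linear subspace $R_0$ of the cone $\{\sum_j a_jX_j:a_j\ge0\}$. Define $R_h$ from $R_0$ by the same recursion. We say that the *drifts are reversible* if $R_0=V_0$. This holds, for example, when every transition has a partner with the same rate function and the opposite jump.

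Fix a closed ball $B_0$ containing the $2$-neighborhood of $\Omega$, and put $\|Y\|=\sup_{B_0}|Y|$. A nonzero polynomial field cannot vanish on $\varphi_s(K)$, which has nonempty interior. By compactness, for each $J$ there is $\kappa_J$ such that
$$\|Y\|\le\kappa_J\sup_{x\in K}|Y(f(x))|\qquad(Y\in V_J)\tag{2.1}$$
whenever $s\in[0,1]$ and $\sup_K|f-\varphi_s|$ is small enough in terms of $J$.

Positive constants $c,C$ may depend on the transitions, the target, $K$ and the fixed parameters of a statement. They never depend on $n$, the schedule or the accuracy. The notation $O(\cdot)$ for maps includes bounds on derivatives and is defined in Appendix B.

### 2.2. Mean-Field Limit under Large Rates

The usual Gronwall argument loses a factor $e^{CA(t)}$, so it gives no information once the activity is much larger than $\log n$. For schedules whose mean-field flow follows the target, the following theorem removes this loss.

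**Theorem 2.1.** *Fix an integer $p\ge1$. There is $\epsilon_0>0$ such that the following holds for all large $n$ and all $\epsilon\le\epsilon_0$. Suppose that a schedule and a time $\tau\le1$ satisfy*
$$\sup_{t\le\tau}\sup_{x\in K}|\Phi_{0,t}(x)-\varphi_t(x)|\le\epsilon,\qquad A(\tau)\le\epsilon^{-p},\tag{2.2}$$
*and that $v:=A(\tau)/n+n^{-2}\le\epsilon_0$. Then, for $x\in K_n$ and $t\le\tau$,*
$$\mathbb E_x\sup_{s\le\tau}|Z_n(s)-\Phi_{0,s}(x)|^2\le Cv,\qquad |\mathbb E_xZ_n(t)-\Phi_{0,t}(x)|\le Cv.\tag{2.3}$$
*If also $A(\tau)\ge1/n$, then $e_n(u)\ge c\sqrt v$.*

*Proof.* The hypotheses for (2.3) persist when $\tau$ is decreased, so we may take $t=\tau$. Lemma A.2 gives constants $r_1,L$ such that, on the ball of radius $r_1$ about $\Phi_{0,s}(x)$, the map $\Phi_{s,\tau}$ changes distances by a factor in $[L^{-1},L]$ and has second derivative bounded by $L$.

Put $\rho=\min(r_0,r_1)/4$. We may assume $\epsilon\le\rho$ and $|\ell_j|/n\le\rho$ for all $j$. Let $T$ be the first time at which $|Z_n(s)-\Phi_{0,s}(x)|\ge\rho$. No jump is suppressed before $T$. For $s\le\tau$, set
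$$W(s)=\Phi_{s\wedge T,\tau}(Z_n(s\wedge T))-\Phi_{0,\tau}(x).$$

Since $\partial_s\Phi_{s,\tau}=-(\nabla\Phi_{s,\tau})F_s$, the first-order terms in Dynkin's formula cancel. Thus $W=M+\Delta$, where $M$ is a martingale started at $0$ and Taylor's formula gives $|\Delta|\le CA(\tau)/n$. Each jump of $M$ has length between $1/(Ln)$ and $C/n$. The trace of its predictable variation therefore satisfies
$$\frac1{L^2n}\int_0^{\tau\wedge T}\sum_ju_j(s)\beta_j(Z_n(s))\,ds\;\le\;\langle M\rangle_\tau\;\le\;\frac{CA(\tau)}n.\tag{2.4}$$

By Theorem B.2, both $\mathbb E\sup|M|^4$ and $\mathbb E\sup|W|^4$ are at most $Cv^2$. For $s\le\tau\wedge T$ we have $|Z_n(s)-\Phi_{0,s}(x)|\le L|W(s)|$, so $\mathbb P(T\le\tau)\le Cv^2$. As $\Omega$ is bounded, the first bound in (2.3) follows. On $\{T>\tau\}$ we have $W(\tau)=Z_n(\tau)-\Phi_{0,\tau}(x)$. Hence
$$\mathbb E_x\big|Z_n(\tau)-\Phi_{0,\tau}(x)-M(\tau)\big|\le Cv,\tag{2.5}$$
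which gives the second bound.

For the last assertion, (2.2)–(2.4) yield
$$\mathbb E_x|M(\tau)|^2\ge\frac1{L^2n}\Big(\int_0^\tau\sum_ju_j(s)\beta_j(\varphi_s(x))\,ds-C(\epsilon+\sqrt v)A(\tau)\Big).$$
The average of $\beta_j\circ\varphi_s$ over $K_n$ converges, uniformly in $s$, to its average over $K$. The latter is continuous in $s$. It is positive because $\beta_j$ is nonnegative and cannot vanish on $\varphi_s(K)$.

Averaging over $x$ and decreasing $\epsilon_0$, we find $x\in K_n$ with $\mathbb E_x|M(\tau)|^2\ge cA(\tau)/n\ge cv/2$. By Hölder's inequality,
$$\mathbb E_x|M(\tau)|\ge\frac{(\mathbb E_x|M(\tau)|^2)^{3/2}}{(\mathbb E_x|M(\tau)|^4)^{1/2}}\ge c\sqrt v .$$
Since $M(\tau)$ is centered, $\mathbb E|M(\tau)-z|\ge\frac12\mathbb E|M(\tau)|$ for every deterministic $z$. Now (2.5) gives $\mathbb E_x|Z_n(\tau)-\varphi_\tau(x)|\ge c\sqrt v-Cv$, which proves the claim for small $\epsilon_0$. ∎

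### 2.3. Lower Bound for All Schedules

We can now prove the main result. It requires neither reversibility nor any assumption on the mean-field flow of the schedule.

**Theorem 2.2.** *Let $h$ be an integer with $0\le h\le h(G)$, and let $0<\theta<2/3$. For all large $n$, if $n^{-2/3}\le\epsilon\le n^{-\theta}$ and $e_n(u)\le\epsilon$, then*
$$c\,\epsilon^{-h}\le A(1)\le Cn\epsilon^2.\tag{2.6}$$
*Consequently, $e_n^*\ge c\,n^{-1/(h+2)}$ for all large $n$.*

*Proof.* We begin with the upper bound in (2.6). Let $\tau\le1$ be the largest time such that
$$A(\tau)\le n\epsilon^{3/2},\qquad \sup_{t\le\tau}\sup_K|\Phi_{0,t}-\varphi_t|\le2\epsilon.\tag{2.7}$$
Theorem 2.1 applies with accuracy $2\epsilon$, with $p=\lceil1/\theta\rceil$ and with $v\le2\epsilon^{3/2}$. For $x\in K_n$ and $t\le\tau$, it gives
$$|\Phi_{0,t}(x)-\varphi_t(x)|\le e_n(u)+Cv\le\epsilon+C\epsilon^{3/2}.$$
Every point of the convex body $K$ is within $C/n\le C\epsilon^{3/2}$ of $K_n$. By Lemma A.2, the same estimate therefore holds on $K$ with a larger constant.

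The last assertion of Theorem 2.1 gives $A(\tau)\le Cn\epsilon^2$ when $A(\tau)\ge1/n$, and this bound is trivial otherwise. Both inequalities in (2.7) are thus strict for large $n$. By continuity, $\tau=1$. This proves the upper bound and shows that the mean-field flow stays within $2\epsilon$ of the target.

For the lower bound, consider
$$g(s)=\min_{Y\in V_{h-1}}\max_{x\in K}|G(s,\varphi_s(x))-Y(\varphi_s(x))|.$$
By (2.1), the minimum can be restricted to a fixed bounded set, so $g$ is continuous. Since $h\le h(G)$, it is positive somewhere. Choose $\gamma>0$ and an interval $I$ of positive length on which $g\ge\gamma$.

Put $b=6/\gamma$ and $\eta=(4+b\max_{[0,1]\times\Omega}|G|)\epsilon$. Consider an interval $[s,s+b\epsilon]\subset I$ with activity $\alpha$. During this interval the flow $\Phi_{s,t}$ moves each point of $S=\Phi_{0,s}(K)$ by at most $\eta$.

Suppose that $\eta^{h-1}\alpha\le\delta$, where $\delta>0$ is a small constant. By (2.1), Lemma A.1 applies with $J=h-1$. It provides $Y\in V_{h-1}$ with $\|Y\|\le C\eta$ and
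$$|\Phi_{0,s+b\epsilon}(x)-\Phi_{0,s}(x)-Y(\varphi_s(x))|\le C(\eta^2+\delta\eta)\qquad(x\in K).$$
Here we replaced $Y(\Phi_{0,s}(x))$ by $Y(\varphi_s(x))$, at a cost of at most $C\eta^2$.

The increment of $\Phi$ in this display is within $4\epsilon$ of
$$\varphi_{s+b\epsilon}(x)-\varphi_s(x)=b\epsilon\,G(s,\varphi_s(x))+o(\epsilon),$$
where the error is uniform in $s$ and $x$. Using $Y/(b\epsilon)$ in the definition of $g(s)$, we obtain
$$6\epsilon=b\epsilon\gamma\le4\epsilon+o(\epsilon)+C\delta\epsilon.$$
This is impossible for a sufficiently small fixed $\delta$ and large $n$. Every such interval therefore has activity at least $\delta\eta^{1-h}$. Summing over at least $c/\epsilon$ disjoint intervals in $I$ proves (2.6).

Finally, take $\theta=1/(h+2)$ and $\epsilon=\max\{e_n(u),n^{-2/3}\}$. Either $\epsilon>n^{-\theta}$, or (2.6) gives $\epsilon\ge cn^{-\theta}$. In both cases $\epsilon>n^{-2/3}$ for large $n$, so $\epsilon=e_n(u)$. ∎

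### 2.4. Matching Schedules

We next attain the lower bound using continuous rates, the class considered in [14].

**Theorem 2.3.** *Let $h\ge0$, and suppose that*
$$G(t,\cdot)=\sum_jw_j(t)X_j+H(t),$$
*where $w_j:[0,1]\to[0,\infty)$ and $H:[0,1]\to R_h$ are continuous. For all large $n$ there is a continuous schedule with*
$$\bar e_n(u)\le Cn^{-1/(h+2)},\qquad A(1)\le Cn^{h/(h+2)}.$$

*Proof.* Divide $[0,1]$ into intervals of length $\eta=1/\lceil n^{1/(h+2)}\rceil$. Choose a basis of $R_h$ in which all coordinates of $H(t)$ lie in $[-1,1]$.

On each interval $I$, first run the time-one flow of $\sum_j(\int_Iw_j)X_j$. Then apply Lemma A.3 to each basis component of $\int_IH$. Compress these pieces in time so that they fit into $I$, which changes neither their maps nor their activities.

The activity on $I$ is $O(\eta^{1-h})$, all intermediate maps are $\mathrm{id}+O(\eta)$, and the final map is
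$$\mathrm{id}+\int_IG(t,\cdot)\,dt+O(\eta^2).$$
The target flow across $I$ has the same expansion and is $(1+C\eta)$-Lipschitz on $B_0$. The discrete Gronwall inequality gives
$$\sup_{t\le1}\sup_K|\Phi_{0,t}-\varphi_t|\le C\eta,\qquad A(1)\le C\eta^{-h}.$$

To make the schedule continuous, multiply each constant piece by a continuous nonnegative function of mean one that vanishes at the endpoints of the piece. This only reparametrizes time within the piece.

Theorem 2.1 now applies with $p=h+1$ and $v\le C\eta^2$. The first bound in (2.3) gives $\bar e_n(u)\le C\eta$. ∎

**Corollary 2.4.** *If the drifts are reversible and $0\le h(G)<\infty$, then*
$$e_n^*\asymp n^{-1/(h(G)+2)}.$$
*If $h(G)=\infty$, with or without reversibility, then $n^\theta e_n^*\to\infty$ for every $\theta>0$.*

*Proof.* For finite depth, let $H(t)\in V_{h(G)}=R_{h(G)}$ agree with $G(t,\cdot)$ on $\varphi_t(K)$. By (2.1), $H(t)$ is unique, bounded and continuous in $t$. It has the same trajectories from $K$ as $G$, so Theorems 2.2 and 2.3 apply. For infinite depth, Theorem 2.2 applies with every $h$. ∎

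In particular, the classical order $n^{-1/2}$ is possible only when the target already lies in the span of the drifts. Every other target has error at least $cn^{-1/3}$. By (2.6), a schedule attaining the order $n^{-1/(h+2)}$ for a target of depth $h$ must have activity of order $n^{h/(h+2)}$. Thus rates that are too large fail as well as rates that are too small.

## 3. Dynamical Systems

We now evaluate these bounds for processes modeled on those of [14]. Let $\mathcal P_D$ denote the polynomial vector fields of degree at most $D$. A *polynomial target of degree $D$* is a nonzero field that is polynomial in the state, has coefficients continuous in time, and has maximal degree $D$ over $t\in[0,1]$.

### 3.1. Viral Propagation with Group Contacts

Let $\Omega=[0,1]$, and let $y$ be the infected fraction. Fix $k\ge3$. For integers $a,b\ge0$ with $a+b\le k$, a contact among $a$ infected and $b$ healthy individuals has rate function $y^a(1-y)^b$. We include a jump $+1$ with this rate function when $b\ge1$, and a jump $-1$ when $a\ge1$. Each transition has its own time-varying rate constant.

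The infection and cure transitions of [14] are among these. No jump is ever suppressed. The drifts are not all reversible, but our two bounds still coincide.

**Theorem 3.1.** *For this process, suppose that $G(t,0)\ge0\ge G(t,1)$ for all $t$.*

1. *If $G$ is a polynomial target of degree $D$, then*
$$e_n^*\asymp n^{-1/(h+2)},\qquad h=\min\{i\ge0:\ D\le2+2^i(k-2)\}.$$
2. *For every such target, polynomial or not, $e_n^*\to0$.*
3. *If $G(t,\cdot)$ is not a polynomial on $\varphi_t(K)$ for some $t$, then $n^\theta e_n^*\to\infty$ for every $\theta>0$.*

*Proof.* Put $w=y(1-y)$. The drifts include $1-y$, $-y$ and $\pm wy^i$ for $0\le i\le k-2$. Thus $V_0=\mathcal P_k$ and $R_0\supset w\mathcal P_{k-2}$. Lemma A.4 gives $V_i=\mathcal P_{2+2^i(k-2)}$, so the lower bound in part 1 follows from Theorem 2.2.

For the upper bound, note that $[wf,wg]=w^2[f,g]$. If $R_i\supset w\mathcal P_r$ with $r\ge1$, then Lemma A.4 gives
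$$R_{i+1}\supset w\mathcal P_1+w^2\mathcal P_{2r-2}=w\mathcal P_{2r}.$$
Hence $R_h$ contains every polynomial of degree at most $2+2^h(k-2)$ that vanishes at $0$ and $1$. Theorem 2.3 now applies to the decomposition
$$G(t,y)=G(t,0)(1-y)+|G(t,1)|(-y)+H(t,y).$$

For part 2, approximate $G$ uniformly by its Bernstein polynomials in $y$. These have the same boundary values, and their flows converge uniformly to $\varphi$ by Gronwall's inequality. Theorem 2.3 applies to each of them as above, so $\limsup_ne_n^*=0$. Part 3 follows from Corollary 2.4. ∎

For three-body contacts, the first optimal orders are as follows.

| Degree of target | $\le3$ | $4$ | $5$–$6$ | $7$–$10$ | $11$–$18$ |
|---|---|---|---|---|---|
| Order of $e_n^*$ | $n^{-1/2}$ | $n^{-1/3}$ | $n^{-1/4}$ | $n^{-1/5}$ | $n^{-1/6}$ |

With contacts among at most two individuals, $V_h=\mathcal P_2$ for all $h\ge0$. No polynomial target of higher degree can then be realized at a polynomial rate.

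### 3.2. Higher-Dimensional Dynamical Systems

Let $d\ge2$ and $\Omega=\{x\ge0:\sum_ix_i\le1\}$. As in [14, Section 3.3], the jumps $\pm\mathbf e_i$ exchange a particle between class $i$ and one remaining class. Fix $k\ge2$, and include each such jump with each monomial rate function of degree at most $k$. The drifts are then reversible.

**Theorem 3.2.** *For this process, suppose that the target trajectories from $K$ stay in the interior of $\Omega$. Then $e_n^*\to0$. If $G$ is a polynomial target of degree $D$, then*
$$e_n^*\asymp n^{-1/(h+2)},\qquad h=\min\{i\ge0:\ D\le1+2^i(k-1)\}.$$
*If $G(t,\cdot)$ is not a polynomial on $\varphi_t(K)$ for some $t$, then $n^\theta e_n^*\to\infty$ for every $\theta>0$.*

*Proof.* Lemma A.4 gives $R_i=V_i=\mathcal P_{1+2^i(k-1)}$, so the last two assertions follow from Corollary 2.4. For the first, approximate $G$ uniformly on $[0,1]\times\Omega$ by polynomials. Their trajectories from $K$ converge uniformly to those of $G$ and eventually stay in the interior. Theorem 2.3 applies to each such approximation. ∎

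The bounds also apply to much smaller sets of transitions. After translation and rescaling of the coordinates, the Lorenz field simulated in [14] has the form
$$G(x)=G_{\mathrm{aff}}(x)-c_1x_1x_3\mathbf e_2+c_2x_1x_2\mathbf e_3,\qquad c_1c_2\ne0,\tag{3.1}$$
where $G_{\mathrm{aff}}$ is affine. Keep only the jumps $\pm\mathbf e_i$ with rate functions $1,x_1,x_2,x_3$, and one logistic pair: the jumps $\pm\mathbf e_1$ with rate function $x_1^2$.

**Theorem 3.3.** *For this four-class process and the target (3.1), suppose that the trajectories from $K$ stay in the interior of $\Omega$. Then $e_n^*\asymp n^{-1/4}$.*

*Proof.* The drifts are reversible, and $V_0=\mathcal P_1+\mathbb R\,x_1^2\mathbf e_1$. For an affine field $Y$,
$$[Y,x_1^2\mathbf e_1]=2x_1Y_1\mathbf e_1-x_1^2\,\partial_1Y.$$
Thus $x_1^2$ is the only quadratic monomial that can occur in the second or third component of a field in $V_1$. Hence $G\notin V_1$.

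Taking $Y=x_1\mathbf e_i$ shows that $x_1^2\mathbf e_i\in V_1$ for $i=2,3$. Moreover,
$$[x_3\mathbf e_1,x_1^2\mathbf e_2]=2x_1x_3\mathbf e_2,\qquad [x_2\mathbf e_1,x_1^2\mathbf e_3]=2x_1x_2\mathbf e_3 .$$
So $h(G)=2$, and Corollary 2.4 applies. ∎

## 4. Conclusion

The converse construction of [14] can be strengthened so that one process, driven by time-varying rate constants, serves for all the targets in Theorem 3.1 or Theorem 3.2. Accuracy $\epsilon$ for a target of depth $h$ then requires a population of order $\epsilon^{-(h+2)}$, and no schedule improves this order.

We have not determined the precise rate for nonpolynomial targets. For general irreversible drifts, the bounds given by $V_h$ and $R_h$ may also differ. Our lower bound concerns the whole state at all times. It does not cover approximation at the final time alone, or constructions that add suitably initialized auxiliary variables, as in [9].

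## Appendix A

This appendix proves the deterministic lemmas. The first is the main one. It shows that a flow which stays close to the identity can acquire directions outside $V_J$ only very slowly.

**Lemma A.1.** *Fix $J\ge-1$ and $\kappa>0$. There is $\delta_0\in(0,1]$ such that the following holds for small $\eta$. Let $S\subset B_0$ satisfy $\|Y\|\le\kappa\sup_S|Y|$ for all $Y\in V_J$. Suppose that a schedule has activity $\alpha$ on $[s,s']$, that $\eta^J\alpha\le\delta_0$, and that*
$$|\Phi_{s,t}(y)-y|\le\eta\qquad(y\in S,\ s\le t\le s').$$
*Then, for each $t\in[s,s']$, there is $Y(t)\in V_J$ with $Y(t)=O(\eta)$ and*
$$\Phi_{s,t}=\mathrm{id}+Y(t)+O(\eta^2+\eta^{J+1}\alpha).\tag{A.1}$$
*In particular, $\Phi_{s,t}=\mathrm{id}+O(\eta)$. The constants do not depend on the schedule or on $S$.*

*Proof.* For $J=-1$, the flow is $\mathrm{id}+O(\alpha)$ by Theorem B.1. Assume $J\ge0$.

Choose a basis $Y_1,\dots,Y_N$ of $V_J$ with levels $0=k_1\le\dots\le k_N\le J$, such that $\{Y_i:k_i\le k\}$ is a basis of $V_k$ for each $k\le J$. Write $e^{aY}$ for the time-$a$ flow of $Y$. For small $a\in\mathbb R^N$, put
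$$E_a=e^{a_1Y_1}\circ\cdots\circ e^{a_NY_N}.$$
Then $\partial E_a/\partial a_i=Y_i^a\circ E_a$, where
$$Y_i^a=(e^{a_1Y_1})_*\cdots(e^{a_{i-1}Y_{i-1}})_*Y_i$$
and the star denotes pushforward.

Recall that $\frac d{da}(e^{aY})_*X=-(e^{aY})_*[Y,X]$. A Taylor coefficient of $Y_i^a$ of degree $p$ in $a$ is therefore obtained by bracketing $Y_i$ successively with $p$ fields among $Y_1,\dots,Y_{i-1}$. By the ordering of the basis, all these fields lie in $V_{k_i}$. The coefficient thus lies in $V_{k_i+p}$, and
$$Y_i^a=Y_i+\sum_{p=1}^{J-k_i}P_{i,p}(a)+Q_i(a),\qquad Q_i(a)=O(|a|^{J+1-k_i}),\tag{A.2}$$
where $P_{i,p}(a)\in V_{k_i+p}$ is homogeneous of degree $p$ in $a$.

Let $\mathsf M(a)$ be the matrix whose $i$th column holds the coordinates of $Y_i+\sum_pP_{i,p}(a)$. Then
$$\mathsf M(a)=I+O(|a|),\qquad \mathsf M_{qi}(a)=O\big(|a|^{(k_q-k_i)^+}\big).$$
The second property is preserved by sums and products of matrices. Since $\mathsf M^{-1}=\sum_{p=0}^J(I-\mathsf M)^p+O(|a|^{J+1})$, it also holds for $\mathsf M^{-1}$.

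Let $f(t)$ be the coordinate vector of $F_t$. Solve
$$\mathsf M(a)\dot a=f(t),\qquad a(s)=0,$$
for as long as $a$ remains small. Only the coordinates of $f(t)$ of level $0$ can be nonzero, so
$$|\dot a_i|\le C|a|^{k_i}|u(t)|.\tag{A.3}$$
Combining (A.2) and (A.3), we obtain
$$\frac d{dt}E_{a(t)}=(F_t+U_t)\circ E_{a(t)},\qquad U_t=\sum_i\dot a_iQ_i(a)=O\big(|a|^{J+1}|u(t)|\big).$$
Let $\Theta_t$ be the flow, started at time $s$, of the field $-(E_{a(t)}^{-1})_*U_t$. The chain rule and uniqueness for ODEs give $\Phi_{s,t}=E_{a(t)}\circ\Theta_t$.

By hypothesis, there is a constant $\kappa'$ with $|a|\le\kappa'\sup_S|\sum_ia_iY_i|$ for all $a$. Until $|a(t)|$ first reaches $3\kappa'\eta$, we have
$$E_{a(t)}=\mathrm{id}+\sum_ia_i(t)Y_i+O(\eta^2),\qquad \Theta_t=\mathrm{id}+O(\eta^{J+1}\alpha).$$
Up to that time, (A.1) holds with $Y(t)=\sum_ia_i(t)Y_i$ and with constants independent of $\delta_0\le1$. Evaluating (A.1) on $S$ gives
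$$|a(t)|\le\kappa'(\eta+C\eta^2+C\delta_0\eta)\le2\kappa'\eta$$
when $\delta_0$ and $\eta$ are small. The level $3\kappa'\eta$ is therefore never reached, and (A.1) holds on all of $[s,s']$. ∎

**Lemma A.2.** *Fix an integer $p\ge1$. There are $r_1,L>0$ such that (2.2), for small $\epsilon$, implies the following. For $x\in K$ and $s\le t\le\tau$, the map $\Phi_{s,t}$ is defined on the ball of radius $r_1$ about $\Phi_{0,s}(x)$, and on that ball*
$$L^{-1}|y-z|\le|\Phi_{s,t}(y)-\Phi_{s,t}(z)|\le L|y-z|,\qquad |\nabla^2\Phi_{s,t}|\le L.$$

*Proof.* Suppose first that $t-s\le\epsilon$. During $[s,t]$, points of $S=\Phi_{0,s}(K)$ move by at most $\eta=(2+\max_{[0,1]\times\Omega}|G|)\epsilon$. Also $\eta^{p+1}A(\tau)\le C\epsilon$. By (2.1), Lemma A.1 applies with $J=p+1$, and gives
$$\|\Phi_{s,t}-\mathrm{id}\|_{C^2(B_0)}\le C\epsilon.$$

A general $\Phi_{s,t}$ is a composition of at most $1+1/\epsilon$ such maps. Each changes distances in $B_0$ by a factor in $[1-C\epsilon,1+C\epsilon]$. The product of these factors lies in $[L_0^{-1},L_0]$ for a constant $L_0$.

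With $r_1=1/L_0$, all successive images of the stated ball stay within distance $1$ of the trajectory of $x$, and hence in $B_0$. This proves the bounds on distances. The chain rule bounds the second derivative by $(1+1/\epsilon)\,C\epsilon L_0^3$. ∎

**Lemma A.3.** *Let $h\ge0$ and $Y\in R_h$. For small $\eta$ and every $b\in[-1,1]$, there is a piecewise constant schedule with drift in $R_0$ and activity $O(\eta^{1-h})$, whose intermediate maps are $\mathrm{id}+O(\eta)$ and whose final map is $\mathrm{id}+b\eta Y+O(\eta^2)$. The estimates are uniform in $b$.*

*Proof.* Express a basis of $R_0$ and its negatives as nonnegative combinations of the $X_j$. This shows that every $F\in R_0$ is the drift of rates with $|u|\le C\|F\|$. It therefore suffices to construct drift paths in $R_0$ with $\int\|F_t\|\,dt=O(\eta^{1-h})$.

For fixed $h$, the fields $Y$ admitting such paths form a vector space, by concatenation. For $h=0$, run the constant drift $b\eta Y$ for unit time. By induction, it remains to treat $Y=[Y',Y'']$ with $Y',Y''\in R_{h-1}$.

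Let $P=\mathrm{id}+f$ and $Q=\mathrm{id}+g$ be the final maps for $Y'$ and $Y''$ with $b=1$. Thus $f=\eta Y'+O(\eta^2)$ and $g=\eta Y''+O(\eta^2)$. Reversing the time and the sign of a drift path produces the exact inverse map at the same cost, again with intermediate maps $\mathrm{id}+O(\eta)$.

Taylor's formula gives $Q\circ P-P\circ Q=[f,g]+O(\eta^3)$. Consequently,
$$\Xi:=Q^{-1}\circ P^{-1}\circ Q\circ P=\mathrm{id}+\eta^2Y+O(\eta^3).$$
For $i\le1/\eta$, Theorem B.1 gives $\Xi^i=\mathrm{id}+O(\eta)$, and so $\Xi^{i+1}-\Xi^i=\eta^2Y+O(\eta^3)$.

For $b\ge0$, repeating $\Xi$ exactly $\lfloor b/\eta\rfloor$ times yields $\mathrm{id}+b\eta Y+O(\eta^2)$. For $b<0$, interchange $P$ and $Q$ and use $|b|$. All intermediate maps are $\mathrm{id}+O(\eta)$, and the cost is $O(\eta^{-1}\cdot\eta^{2-h})=O(\eta^{1-h})$. ∎

**Lemma A.4.** *The span of $[\mathcal P_D,\mathcal P_D]$ is $\mathcal P_{2D-2}$ if $d=1$ and $D\ge1$. It is $\mathcal P_{2D-1}$ if $d\ge2$ and $D\ge2$.*

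*Proof.* Every such bracket has degree at most $2D-1$. When $d=1$, its term of degree $2D-1$ cancels.

Conversely, let $|\gamma|\le2D-1$ and $\mu=\gamma+\mathbf e_i$. Choose a multi-index $b\le\mu$ with $b_i=\min(\mu_i,D)$ and $|b|=\min(|\mu|,D)$, and put $a=\mu-b$. Then $|a|,|b|\le D$ and
$$[x^a\mathbf e_i,x^b\mathbf e_i]=(b_i-a_i)\,x^\gamma\mathbf e_i.$$
The coefficient is nonzero unless $x^\gamma=x_i^{2D-1}$. This settles $d=1$.

When $d,D\ge2$, choose $j\ne i$ and use
$$[x_i^D\mathbf e_j,\;x_i^{D-1}x_j\mathbf e_i]=x_i^{2D-1}\mathbf e_i-D\,x_i^{2D-2}x_j\mathbf e_j.$$
The last monomial has already been obtained, so $x_i^{2D-1}\mathbf e_i$ also lies in the span. ∎

## Appendix B

We record our convention for estimates on maps, and two standard results.

Consider a family of smooth maps or fields $f$ depending on a small parameter $\eta$. The statement $f=O(\delta)$ means that, for every ball $B\subset\mathbb R^d$ and every integer $r\ge0$, the map $f$ is defined on $B$ and satisfies $\|f\|_{C^r(B)}\le C_{B,r}\delta$ once $\eta$ is small enough in terms of $B$ and $r$. The next facts follow from Gronwall's inequality, the chain rule and the inverse function theorem.

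**Theorem B.1 (Maps near the identity).** *Let $\delta\le C\eta$.*

1. *If $\int\|f_t\|_{C^r(B)}\,dt\le C_{B,r}\delta$ in the above sense, then the flow of $f_t$ is $\mathrm{id}+\int f_t\,dt+O(\delta^2)$.*
2. *A composition of maps $\mathrm{id}+O(\delta_i)$, with uniform constants and $\sum_i\delta_i\le\delta$, is $\mathrm{id}+O(\delta)$.*
3. *A map $\mathrm{id}+O(\delta)$ has an inverse of the form $\mathrm{id}+O(\delta)$.*

**Theorem B.2 (Burkholder's inequality; see [11]).** *Let $M$ be a martingale in $\mathbb R^d$ with $M(0)=0$ and jumps of length at most $b$. Let $\langle M\rangle$ be the trace of its predictable quadratic variation. Then*
$$\mathbb E\sup_{s\le t}|M(s)|^4\le C_d\big(\mathbb E\langle M\rangle_t^2+b^4\big).$$
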